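# Horizon-Free Performance Bounds for Approximate Linear Programming at Positive Temperature

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study approximate linear programming for Markov decision processes whose cost includes an entropy term at temperature $\delta$, or equivalently whose action costs have observed logit shocks. Existing performance bounds multiply the error $\gamma$ of the best feasible approximation by the horizon $1/(1-\alpha)$. For arbitrary features, we show that weighting states by their accumulated Bellman residual removes this factor. The greedy policy loses at most $\delta(e^{\gamma/\delta}-1)$ for every discount factor, and polynomially many solves approach this bound. When $\gamma\le\delta/25$, a signed cost vector gives a policy within a constant factor of the best one generated by any accurate feasible solution. In terms of the approximation error $\varepsilon$, its loss is $O(\varepsilon^2/(\delta(1-\alpha)))$ whenever $\varepsilon\le\delta(1-\alpha)/50$. This order is optimal for greedy policies, and the threshold is optimal up to a logarithmic factor for all efficient planners.**

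## I. Introduction

Approximate linear programming (ALP) [1], [2], [3] searches the span of a set of features for a large function satisfying Bellman's inequality, and then acts greedily. A cost vector specifies what "large" means. De Farias and Weber [4] proved that, after smoothing, some cost vector equals the occupancy measure of the policy it generates. That policy loses $O(\varepsilon/(1-\alpha)^2)$, where $\varepsilon$ is the distance from the optimal cost-to-go function to the span. They observed that this compares poorly with Van Roy's $O(\varepsilon/(1-\alpha))$ bound for state aggregation [5], and asked for a stronger bound and an algorithm.

The difficulty of choosing weights reappears in [6], and schemes for updating them are proposed in [7], [8]. Solving a new program at every state avoids the choice [9], [10], but the resulting loss bound is again of order $\varepsilon/(1-\alpha)^2$. Minimizing the Bellman residual gives the first power of the horizon, but is NP-hard [11].

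One of the two horizon factors comes from approximating the optimal cost from below. The other comes from passing to the greedy policy. We first show that the second factor disappears at positive temperature, provided states are weighted by the residual accumulated in them. We then remove the first factor as well when the error is below the temperature. Finally, we show that no efficient planner has a comparable guarantee once the error exceeds the temperature by more than a logarithmic factor.

Only the optimal cost-to-go function needs to be approximable. We assume neither mixing nor coverage of the optimal policy, and nothing about the values of other policies. Analyses of regularized dynamic programming and policy gradient methods, such as [14], [15], instead need control of the approximation error at intermediate policies. As in [4], we assume that the approximate program can be solved. The temperature is part of the objective, and our results do not improve the bound of [4] at $\delta=0$.

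Several tools have precedents. The exponential transformation is standard in Kullback–Leibler control [13], and subsolutions guide sampling in [16], [17]. In those settings the whole transition law can be tilted, whereas our transitions include uncontrolled noise. Lemma 4 is a discrete relative of estimates for BMO martingales [18]. Replacing a fixed point by online learning follows [19]. The lower bound combines the tree construction of [21] with the counting of support constraints in [22].

## II. ALP at positive temperature

### A. The approximate program

Consider a Markov decision process (MDP) with finite state space $S$, finite action sets $A_x$, costs $g_a(x)$ and transition probabilities $P_a(x,y)$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$. Fix $\delta>0$. For a randomized policy $u$, let

$$(T_uJ)(x)=\sum_a u(x,a)\Big[g_a(x)+\alpha P_aJ(x)+\delta\log\big(|A_x|\,u(x,a)\big)\Big].$$

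The cost-to-go $J_u$ is the fixed point of $T_u$. The optimal cost-to-go $J^*$ is the fixed point of

$$(TJ)(x)=\min_u(T_uJ)(x)=-\delta\log\Big(\frac1{|A_x|}\sum_a e^{-(g_a(x)+\alpha P_aJ(x))/\delta}\Big).$$

The minimizer $u(J)$ chooses each action with probability proportional to its term in the last sum. This is the $\delta$-greedy policy of [4], which we simply call greedy.

The same equations describe an ordinary MDP in which the controller observes independent Gumbel perturbations of the action costs before acting [12]. There, $u(J)$ is the usual greedy policy averaged over the perturbations.

The operator $T$ is monotone and concave, and $T(J+t\mathbf 1)=TJ+\alpha t\mathbf 1$. We call $J$ a *subsolution* if $TJ\ge J$. Every subsolution lies below $J^*$, and a pointwise maximum of subsolutions is a subsolution.

Let $\Phi$ have rows $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|_2\le1$. Let $B$ bound all $|g_a(x)|$, and assume that the compact convex set

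$$R=\{r:\ T\Phi r\ge\Phi r,\ \|r\|_2\le B\}$$

is nonempty. For a cost vector $c$ and a smoothing level $\lambda\ge0$, the approximate program is

$$\max_{r\in R}\ c^T\Phi r-\frac\lambda2\|r\|_2^2. \tag{1}$$

We write $r^\lambda(c)$ for its solution of least norm. For $\lambda=0$, this is the ALP of the MDP whose actions are the distributions $u(x,\cdot)$, with a norm constraint added.

Our algorithms solve (1), sample an initial distribution $\nu$, and read the costs, successors and features of individual states. Write

$$N_u=(I-\alpha P_u)^{-1},\qquad \mu_u^T=(1-\alpha)\nu^TN_u.$$

To sample $\mu_u$, run $u$ from $\nu$ and stop before each transition with probability $1-\alpha$.

### B. Known performance bounds

We measure the architecture in two ways:

$$\varepsilon=\min_{r\in\mathbb R^d}\|J^*-\Phi r\|_\infty,\qquad \gamma=\min_{r\in R}\|J^*-\Phi r\|_\infty .$$

The Lyapunov argument of [3] relates them.

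*Proposition 1 (after [3]):* Suppose that $\Phi v>0$ and $\alpha P_a\Phi v\le\beta\Phi v$ for all actions, where $\beta<1$. If $|J^*-\Phi r|\le\varepsilon_v\Phi v$, then $\bar r=r-\varepsilon_v\frac{1+\beta}{1-\beta}v$ gives a subsolution, and

$$\frac{2\beta\varepsilon_v}{1-\beta}\Phi v\ \le\ J^*-\Phi\bar r\ \le\ \frac{2\varepsilon_v}{1-\beta}\Phi v. \tag{2}$$

We take $B\ge\|\bar r\|_2$ whenever this proposition is used. For bounds stated in terms of $\varepsilon$, we also assume that the span contains $\mathbf 1$. Then $\gamma\le2\varepsilon H$.

This last inequality can be loose. If $\|T\Phi r-\Phi r\|_\infty\le\zeta/H$, then $\Phi r-\zeta\mathbf 1$ is a subsolution within $2\zeta$ of $J^*$. Thus $\gamma$ can stay bounded as $\alpha\to1$, which is the natural scaling when time is discretized more and more finely.

Two standard estimates bound the loss of $u=u(J)$:

$$\|J_u-J^*\|_{1,\nu}\le H\,\|J^*-J\|_{1,\mu_u}, \tag{3}$$

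$$\|J_u-J^*\|_\infty\le \frac{H}{8\delta}\,\operatorname{osc}(J^*-J)^2. \tag{4}$$

Here $\|f\|_{1,c}=\sum_xc(x)|f(x)|$ and $\operatorname{osc}f=\max f-\min f$. The first estimate holds for subsolutions, by the argument of [3, Theorem 3.1]. The second holds for all $J$ and is derived in Section V.

With an error of $2\varepsilon H$, they give $2\varepsilon H^2$ and $\varepsilon^2H^3/(2\delta)$. If the best approximation to $J^*$ were known, (4) would give $\varepsilon^2H/(2\delta)$.

No choice of weights can improve this last order in general. Take one state with two free actions, leading to states that cost $\pm t$ and then return, and let $\mathbf 1$ be the only feature. Then $\varepsilon=t$ and every greedy policy is uniform. Its loss from the first state is $\delta\log\cosh(\alpha t/\delta)/(1-\alpha^2)$.

## III. Performance bounds without the horizon

### A. Residual weights

*Definition 1 (residual weights):* For a subsolution $J$ with greedy policy $u$, let

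$$w_J(x)=\nu(x)+\frac H\delta\,\mu_u(x)\,(TJ-J)(x).$$

Let $\bar w_J$ be $w_J$ normalized to a probability distribution.

*Theorem 1 (horizon-free bound):* Let $J$ be a subsolution and $u=u(J)$. Then

$$\|J_u-J^*\|_{1,\nu}\le\delta\Big(\exp\big(\|J^*-J\|_{1,\bar w_J}/\delta\big)-1\Big). \tag{5}$$

If $\|J^*-J\|_\infty\le\kappa\delta$, then

$$\|J_u-J^*\|_\infty\le\delta\,(e^\kappa-1-\kappa). \tag{6}$$

For every $\kappa>0$, (6) is the best bound valid for all discount factors.

The choice of weights matters. We show in Section V that no bound independent of $\alpha$ holds in terms of $\|J^*-J\|_{1,\mu_u}$, the quantity controlled by the fixed point of [4].

### B. Fixed point and algorithm

*Corollary 1:* There exist $r\in R$ and $c=\bar w_{\Phi r}$ such that $r$ maximizes $c^T\Phi r$ over $R$. For any such pair, $u=u(\Phi r)$ has loss at most $\delta(e^{\gamma/\delta}-1)$. Under the assumptions of Proposition 1,

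$$\|J_u-J^*\|_{1,\nu}\le\delta\left(\exp\Big(\frac{2\,c^T\Phi v}{\delta(1-\beta)}\,\varepsilon_v\Big)-1\right).$$

When the exponent is bounded, this is the bound of [4, Theorem 4], up to a constant, with the factor $1/(1-\alpha)$ removed.

The fixed point need not be computed. Given a rule for drawing a random vector $\hat c(r)$, run

$$c_1=0,\qquad r_k=r^\lambda(c_k),\qquad c_{k+1}=c_k+\hat c(r_k) \tag{7}$$

for $K$ steps. Return $u=u(\Phi r_k)$ with $k$ uniform on $\{1,\dots,K\}$. Only $\Phi^Tc_k$ needs to be stored. Below, $\mathbf e_x$ is the unit vector of state $x$.

*Theorem 2 (computing the cost vector):* Draw $x_0\sim\nu$ and $x\sim\mu_{u(\Phi r)}$, and set

$$\hat c(r)=\mathbf e_{x_0}+\frac H\delta(T\Phi r-\Phi r)(x)\,\mathbf e_x .$$

With $M=1+3BH/\delta$ and $\lambda=M\sqrt K/B$, iteration (7) satisfies

$$\mathbb E\,\|J_u-J^*\|_{1,\nu}\le\delta(e^{\gamma/\delta}-1)+\frac{BM}{\sqrt K}.$$

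For $\gamma=O(\delta)$, the first term is $O(\gamma)$, and hence $O(\varepsilon/(1-\alpha))$. It remains smaller than $\gamma H$ until $\gamma/\delta$ is about $\log H$. The number of iterations has no explicit dependence on the number of states or features.

### C. A nearly optimal cost vector

To do better, we allow negative entries in the cost vector. We also use the envelope

$$\hat J(x)=\max_{r\in R}\Phi r(x),$$

which appears in [4], [9]. Evaluating it at a state takes one solve.

*Definition 2 (signed weights):* Fix $0<\kappa\le1/25$ and let $\theta=(1-6\kappa)e^{-2\kappa}$. For $r\in R$, set

$$\tilde J=\max\{\Phi r,\ \hat J-\kappa\delta\mathbf 1\},\qquad \tilde u=u(\tilde J),\qquad L=\{x:\Phi r(x)<\tilde J(x)\}.$$

Make the following draws, each with fresh randomness.

1. Draw $x\sim\mu_{\tilde u}$ and two actions $a,a'\sim\tilde u(x,\cdot)$.
2. Draw $y,y_0\sim P_a(x,\cdot)$ and $y'\sim P_{a'}(x,\cdot)$.
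3. Run $\tilde u$ from $y_0$, stopping before each transition with probability $1-\alpha$. Call the last state $z$.
4. Draw $x'\sim\mu_{u(\Phi r)}$.

With $W=\alpha^2H^2(T\tilde J-\tilde J)(z)/(\theta\delta)$, define

$$\hat c(r)=W\big(\mathbf e_y-1_{\{y'\notin L\}}\mathbf e_{y'}\big)+2H\,1_{\{x'\in L\}}\mathbf e_{x'}.$$

When $L$ is empty, $\Phi^T\hat c(r)$ estimates a positive multiple of the negative policy gradient. The corrections on $L$ raise the approximation where it is far below the envelope.

*Theorem 3 (near-optimality):* Suppose that $\gamma\le\kappa\delta$ with $0<\kappa\le1/25$, and let

$$R_\kappa=\{r\in R:\|J^*-\Phi r\|_\infty\le\kappa\delta\}.$$

With the weights of Definition 2 and $\lambda=3H^2\sqrt K/B$, iteration (7) satisfies

$$\mathbb E\,\|J_u-J^*\|_{1,\nu}\le(1+40\kappa)\min_{r\in R_\kappa}\|J_{u(\Phi r)}-J^*\|_\infty+\frac{3BH^2}{\sqrt K}.$$

The comparison is with the actual loss of the best policy generated by $R_\kappa$, measured from its worst initial state.

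*Corollary 2:* If $\varepsilon\le\delta(1-\alpha)/50$, the choice $\kappa=1/25$ gives

$$\mathbb E\,\|J_u-J^*\|_{1,\nu}\le\frac{1.3\,\varepsilon^2}{\delta(1-\alpha)}+\frac{3BH^2}{\sqrt K}.$$

This removes two powers of the horizon from the bound that (4) gives for ALP, and it matches the example of Section II-B up to a constant.

Each iteration simulates $O(H)$ transitions in expectation and evaluates $\hat J$ at the visited states and their successors. The returned policy is described by one vector in $\mathbb R^d$ and needs no further solves.

### D. The envelope and features on a partition

The envelope also gives a guarantee from all initial states at once.

*Proposition 2:* For arbitrary features,

$$\|J_{u(\hat J)}-J^*\|_\infty\le\delta\big(e^{\gamma/\delta}-1-\gamma/\delta\big).$$

Suppose in addition that the features are nonnegative with disjoint supports and that the norm constraint is dropped. Then $\hat J=\Phi r^0(c)$ for every $c>0$, so one solve suffices.

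The second statement is the pointed polyhedron property of [4], which persists at positive temperature.

## IV. A lower bound for all planners

A *query* either reads the data of one state or returns $r^\lambda(c)$ for a chosen $c$ and $\lambda\ge0$. A planner may be randomized, may use its entire history, and may make queries while controlling the system. This model includes the algorithms above.

*Theorem 4:* Let $n\ge2$ and $H\ge32n$ be integers. There is a family of MDPs with a common initial state, at most two actions per state, $B=18n^2\delta$, and $d=(n+1)(4nH^2+1)$ common features whose span contains $\mathbf 1$, with the following properties.

(a) In every member, $\varepsilon\le6n\delta/H$ and $\gamma\le12n\delta$. Some $r\in R$ has greedy loss at most $18n^2\delta/H$ from every state.

(b) If $1\le Q\le2^n/(4H(d+1))$, every planner making at most $Q$ queries before each action has expected loss at least $\delta H/32$ in some member.

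Fix any polynomial query budget. Part (b) then applies with $n=\lceil C\log H\rceil$, for a suitable constant $C$ and all large $H$. There are two consequences.

First, the loss is $\delta e^{\Omega(n)}$ while $\gamma\le12n\delta$. A bound independent of the horizon must therefore be exponential in $\gamma/\delta$, as in Theorem 2.

Second, the threshold in Corollary 2 cannot be raised by more than a logarithmic factor. For $\varepsilon\le\delta/(50H)$, a loss of $O(\delta/H)$ is attainable. For $\varepsilon=O(\delta\log H/H)$, the loss can be $\Omega(\delta H)$.

## V. Proofs of the results in Sections II, III-A and III-B

In all proofs we divide costs and values by $\delta$, so that $\delta=1$.

For Proposition 1, (2) follows from the definition of $\bar r$. Its right inequality gives

$$\alpha P_a\Phi\bar r\ge\alpha P_aJ^*-\frac{2\beta\varepsilon_v}{1-\beta}\Phi v$$

for every action. Hence $T\Phi\bar r\ge J^*-\frac{2\beta\varepsilon_v}{1-\beta}\Phi v$, which is at least $\Phi\bar r$ by the left inequality.

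For a function $J$ with greedy policy $u$, write

$$D=J^*-J,\qquad \ell=TJ-J,\qquad \Lambda=J_u-J^*,\qquad Z=J_u-J=D+\Lambda .$$

At a state $x$, let $\Delta_a=\alpha P_aD(x)$. The symbols $\mathbb E_u$ and $\operatorname{Var}_u$ refer to $a\sim u(x,\cdot)$.

*Lemma 1:* For any $J$,

$$\mathbb E_ue^{-\Delta}=e^{\ell-D},\qquad Z=N_u\ell,\qquad \Lambda=N_uq,$$

where

$$q=\mathbb E_u\Delta+\log\mathbb E_ue^{-\Delta}=\int_0^1(1-t)\operatorname{Var}_{u(J+tD)}(\Delta)\,dt. \tag{8}$$

*Proof:* The formula for $u(J)$ gives $\mathbb E_ue^{-\Delta}=e^{TJ-TJ^*}=e^{\ell-D}$. For any $f$,

$$J_u-f=N_u(T_uf-f). \tag{9}$$

Taking $f=J$ gives $Z=N_u\ell$. Therefore $\Lambda=N_u(\ell-D+\alpha P_uD)=N_uq$. The integral is Taylor's formula for $t\mapsto\log\mathbb E_ue^{-t\Delta}$. ■

Hoeffding's lemma gives $q\le\operatorname{osc}(D)^2/8$, which proves (4).

*Lemma 2:* If $J$ is a subsolution, then $N_u(\ell e^{-D})\le1-e^{-D}$.

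*Proof:* The function $\psi(t)=1-e^{-t}$ is concave and vanishes at zero. Thus $\alpha P_a\psi(D)\le\psi(\Delta_a)$. Averaging over actions and using Lemma 1 gives $\alpha P_u\psi(D)\le1-e^{\ell-D}$. Hence

$$(I-\alpha P_u)\psi(D)\ge e^{-D}(e^\ell-1)\ge \ell e^{-D}.$$

Apply the nonnegative matrix $N_u$. ■

*Proof of Theorem 1:* The weights $w=w_J$ are nonnegative because $\ell\ge0$. By Lemmas 1 and 2,

$$w^T\mathbf 1=1+\nu^TZ,\qquad w^Te^{-D}\le1. \tag{10}$$

Jensen's inequality gives $(1+\nu^TZ)\exp(-\bar w_J^TD)\le1$. Since $\Lambda\le Z$, this proves (5).

If $D\le\kappa$, Lemma 2 and $\ell\ge0$ give

$$Z\le e^\kappa(1-e^{-D})\le e^\kappa-1. \tag{11}$$

Thus $\Lambda\le e^\kappa(1-e^{-D})-D$. This expression increases with $D$ on $[0,\kappa]$, which proves (6).

For sharpness, take a free absorbing state and a state $x$ with two actions, "stay" and "exit". For $p\in(0,1)$, set

$$b=\log\big((1-p)e^{(1-\alpha)\kappa}+pe^\kappa\big)>0,$$

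$$g_{\rm stay}=b-\log(2(1-p)),\qquad g_{\rm exit}=b-\log(2p).$$

Substitution shows that $J^*(x)=\kappa$. The function $J=0$ is a subsolution with residual $b$ at $x$, and its greedy policy exits with probability $p$. Therefore $J_u(x)=b/(1-\alpha(1-p))$. This tends to $e^\kappa-1$ as first $\alpha\to1$ and then $p\to0$. ■

In this example, give $x$ initial probability $t/\kappa$, where $0<t\le\kappa$. Then $\|D\|_{1,\mu_u}\le t$, while the loss tends to $t(e^\kappa-1-\kappa)/\kappa$. This is unbounded in $\kappa$, so occupancy weights cannot replace residual weights in (5).

*Proof of Corollary 1:* The map $r\mapsto\bar w_{\Phi r}$ is continuous. The correspondence sending $r$ to the maximizers of $\bar w_{\Phi r}^T\Phi r'$ over $r'\in R$ therefore has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point. Since every feasible function lies below $J^*$, the fixed point minimizes $\|J^*-\Phi r'\|_{1,c}$ over $R$. Apply (5), together with the definition of $\gamma$ or with (2). ■

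The next lemma is the usual bound for dual averaging [20].

*Lemma 3:* Suppose that $\|\Phi^T\hat c(r)\|_2\le M$ always holds and that $\lambda=M\sqrt K/B$. For every $\bar r\in R$, the iterates (7) satisfy

$$\frac1K\sum_{k=1}^K\hat c(r_k)^T\Phi(\bar r-r_k)\le\frac{BM}{\sqrt K}.$$

*Proof:* The function $\Psi(z)=\max_{r\in R}\{z^Tr-\frac\lambda2\|r\|_2^2\}$ has a $(1/\lambda)$-Lipschitz gradient, equal to $r_k$ at $z=\Phi^Tc_k$. Also $\Psi(0)\le0$. Summing over the steps gives

$$c_{K+1}^T\Phi\bar r-\frac{\lambda B^2}2\le\Psi(\Phi^Tc_{K+1})\le\sum_k\hat c(r_k)^T\Phi r_k+\frac{KM^2}{2\lambda}.$$

Substitute the value of $\lambda$. ■

*Proof of Theorem 2:* Let $\bar r$ attain $\gamma$. For $r\in R$ and $J=\Phi r$,

$$e^{\gamma-D}\ge1+\gamma-D\ge1-\Phi(\bar r-r).$$

Multiplying by $w_J^T$ and using (10) gives

$$\nu^T\Lambda\le\nu^TZ\le e^\gamma-1+w_J^T\Phi(\bar r-r).$$

The vector $\hat c(r)$ has mean $w_J$. Since $0\le\ell\le3B$, we have $\|\Phi^T\hat c(r)\|_2\le M$. Average over the iterates and apply Lemma 3. ■

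## VI. Proofs of the results in Sections III-C and III-D

For a policy $u$ with full support, define

$$\langle f,h\rangle=H\sum_x\mu_u(x)\operatorname{Cov}_u\big(\alpha P_af(x),\alpha P_ah(x)\big),\qquad |f|=\langle f,f\rangle^{1/2}.$$

This form is positive semidefinite. For another policy $v$, define

$$\chi(v)^2=H\sum_x\mu_u(x)\operatorname{Var}_u\big(v(x,a)/u(x,a)\big).$$

We use two elementary facts.

First, if distributions satisfy $p\le Cp'$, then $\operatorname{Var}_p\le C\operatorname{Var}_{p'}$.

Second, let $u=u(J)$ and $v=u(J')$, with $\operatorname{osc}(J'-J)\le b$. Then $e^{-b}\le v/u\le e^b$ and

$$\chi(v)\le e^b\,|J'-J|. \tag{12}$$

Indeed, $v/u=e^{-Y}/\mathbb E_ue^{-Y}$ with $Y_a=\alpha P_a(J'-J)$. On the range of $Y$, this function of $Y$ is $e^b$-Lipschitz.

*Lemma 4:* Let $0\le f\le m$, and suppose that $h=f-\alpha P_vf\ge0$.

(a) If $v=u$, then $|f|^2\le2m\,\nu^Tf$.

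(b) If $\chi(v)\le1/4$, then $|f|\le2m$ and $\nu^TN_uh\le(1+2\chi(v))m$.

*Proof:* Let $\xi=\alpha(P_u-P_v)f$ and $X=H\|\xi\|_{1,\mu_u}$. Since $\alpha P_uf=f-h+\xi$,

$$\nu^TN_uh=\nu^Tf+\nu^TN_u\xi\le m+X. \tag{13}$$

At each state, Jensen's inequality gives

$$\operatorname{Var}_u(\alpha P_af)\le\alpha P_u(f^2)-(f-h+\xi)^2\le\alpha P_u(f^2)-f^2+2f(h-\xi).$$

Apply $\nu^TN_u$. The first two terms on the right contribute $-\nu^T(f^2)\le0$, so

$$|f|^2\le2m\,(\nu^TN_uh+X). \tag{14}$$

If $v=u$, then $\xi=0$, and (a) follows.

In general, $\xi=-\operatorname{Cov}_u(v/u,\alpha P_af)$. The Cauchy–Schwarz inequality gives $X\le\chi(v)|f|$. If $\chi(v)\le1/4$, then (13) and (14) give $|f|^2\le2m^2+m|f|$, and so $|f|\le2m$. Substituting into (13) completes (b). ■

The next lemma is the central estimate. It says that the negative policy gradient points toward any accurate subsolution whose policy is sufficiently better than the current one.

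*Lemma 5:* Let $0<\kappa\le1/25$. Let $J$ and $\bar J$ be subsolutions with $J^*-J\le2\kappa$ and $J^*-\bar J\le\kappa$. Set $u=u(J)$, $\bar u=u(\bar J)$ and $m=\|J_{\bar u}-J^*\|_\infty$. Then

$$\nu^T\Lambda\le(1+40\kappa)\,m+\frac1\theta\langle Z,\bar J-J\rangle .$$

*Proof:* Bars denote the quantities associated with $\bar J$. We first bound $|D|$ and $|\Lambda|$. By (8) and the comparison of variances,

$$e^{-2\kappa}|D|^2\le2\nu^T\Lambda\le e^{2\kappa}|D|^2. \tag{15}$$

By (6), $\|\Lambda\|_\infty\le2\kappa^2e^{2\kappa}$. Together with (15) and Lemma 4(a), this gives

$$|D|\le2\kappa e^{2\kappa},\qquad |\Lambda|^2\le2\kappa^2e^{4\kappa}|D|^2\le4\kappa^2|D|^2. \tag{16}$$

Next we bound $|\bar D|$. Let $u^*=u(J^*)$. The inequality $\bar J\le T_{u^*}\bar J$ says that $\bar D\ge\alpha P_{u^*}\bar D$. By (12) and (16), $\chi(u^*)\le2\kappa e^{4\kappa}\le1/4$. Lemma 4(b) therefore gives $|\bar D|\le2\kappa$.

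The function $\bar J-J=D-\bar D$ takes values in $[-\kappa,2\kappa]$. Hence

$$\chi(\bar u)\le e^{3\kappa}(|D|+|\bar D|)\le4\kappa e^{5\kappa}\le5\kappa\le1/4 .$$

Apply Lemma 4(b) again, now with $v=\bar u$, $f=\bar\Lambda$ and $h=\bar q$. It gives $\nu^TN_u\bar q\le(1+10\kappa)m$.

For $t\in[0,1]$, the function $\bar J+t\bar D-J$ also takes values in $[-\kappa,2\kappa]$. Formula (8) for $\bar J$ then implies $\operatorname{Var}_u(\bar\Delta)\le2e^{3\kappa}\bar q$. Thus

$$|\bar D|^2\le2e^{3\kappa}(1+10\kappa)\,m. \tag{17}$$

Finally, $Z=D+\Lambda$ and (16) give

$$\begin{aligned}\langle Z,D-\bar D\rangle&\ge(1-2\kappa)|D|^2-(1+2\kappa)|D|\,|\bar D|\\&\ge\frac{1-6\kappa}2|D|^2-\frac{1+2\kappa}2|\bar D|^2 .\end{aligned}$$

By (15) and (17), the claim holds with $1+40\kappa$ replaced by

$$\frac{(1+2\kappa)(1+10\kappa)e^{5\kappa}}{1-6\kappa}.$$

This function is convex on $[0,1/25]$, equals $1$ at zero, and is less than $2.6$ at $1/25$. It is therefore at most $1+40\kappa$. ■

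Lemma 5 will be applied to $\tilde J$. The following lemma transfers the conclusion to $\Phi r$.

*Lemma 6:* Let $J\le\tilde J$, where $\tilde J$ is a subsolution with $J^*-\tilde J\le2/25$. Set $u=u(J)$ and $\tilde u=u(\tilde J)$. Then

$$J_u-J_{\tilde u}\le2N_u(\tilde J-J).$$

*Proof:* By (11), $\tilde Z=J_{\tilde u}-\tilde J$ takes values in $[0,1]$. Let $h_a=\alpha P_a(\tilde J-J)\ge0$. At each state,

$$\tilde u(a)=\frac{u(a)e^{-h_a}}{\mathbb E_ue^{-h}}\ge u(a)(1-h_a).$$

Consequently $\alpha(P_u-P_{\tilde u})\tilde Z\le\mathbb E_uh$. We also have

$$T_uJ_{\tilde u}=TJ+\mathbb E_uh+\alpha P_u\tilde Z,\qquad J_{\tilde u}=T\tilde J+\alpha P_{\tilde u}\tilde Z .$$

Since $TJ\le T\tilde J$, it follows that $T_uJ_{\tilde u}-J_{\tilde u}\le2\alpha P_u(\tilde J-J)$. Apply (9) and the identity $\alpha N_uP_u=N_u-I$. ■

*Proof of Theorem 3:* Fix $\bar r\in R_\kappa$. Let $\bar J=\Phi\bar r$ and $m=\|J_{u(\bar J)}-J^*\|_\infty$. Take any $r\in R$, and use the notation of Definition 2.

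The function $\tilde J$ is a maximum of subsolutions. Since $\bar J\le\hat J\le J^*$, we have

$$J^*-\tilde J\le2\kappa,\qquad \hat J-\kappa\le\bar J .$$

Set $F=\Phi(\bar r-r)$ and $f=\bar J-\tilde J$. Then $f\le F$ everywhere, $f=F$ outside $L$, and $f\ge0$ on $L$. In particular, $\tilde J-\Phi r\le1_LF$.

Lemmas 5 and 6 give

$$\nu^T(J_{u(\Phi r)}-J^*)\le(1+40\kappa)m+\frac1\theta\langle\tilde Z,f\rangle+2H\mu_{u(\Phi r)}^T(1_LF), \tag{18}$$

where the bilinear form is that of $\tilde u$.

By Lemma 1, the conditional mean of $H(T\tilde J-\tilde J)(z)$ given $y_0$ is $\tilde Z(y_0)$. For independent actions $a,a'$ with the same law, $\operatorname{Cov}(X_a,Y_a)=\mathbb E[X_a(Y_a-Y_{a'})]$. Since $W\ge0$, we obtain

$$\frac1\theta\langle\tilde Z,f\rangle=\mathbb E\big[W(f(y)-f(y'))\big]\le\mathbb E\big[W\big(F(y)-1_{\{y'\notin L\}}F(y')\big)\big].$$

The last two terms of (18) therefore sum to at most $\mathbb E[\hat c(r)]^T\Phi(\bar r-r)$.

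Finally, $T\tilde J-\tilde J\le J^*-\tilde J\le2\kappa$ and $\theta\ge0.7$. Hence $\|\Phi^T\hat c(r)\|_2\le2W+2H\le3H^2$. Average (18) over the iterates and apply Lemma 3. ■

*Proof of Corollary 2:* Use Proposition 1 with $\Phi v=\mathbf 1$ and $\beta=\alpha$. The resulting $\bar r$ belongs to $R_{1/25}$, and $\operatorname{osc}(J^*-\Phi\bar r)\le2\varepsilon$. By (4), its greedy loss is at most $H\varepsilon^2/2$. Apply Theorem 3. ■

*Proof of Proposition 2:* The envelope is a subsolution within $\gamma$ of $J^*$, so (6) applies. For nonnegative features with disjoint supports, the span is closed under pointwise maxima. Without the norm constraint, the feasible functions then form a closed set that is bounded above and closed under maxima. This set contains its supremum $\hat J$, which uniquely maximizes $c^TJ$ for every $c>0$. ■

## VII. Proof of the result in Section IV

*Construction.* The states are the binary strings of length at most $n$, together with a copy $x'$ of each leaf $x$. The initial state is the empty string.

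At a string shorter than $n$, two free actions append a bit. A leaf moves to its copy at no cost. In the reference MDP $\mathcal M_0$, every copy returns to the root at cost $n+2$. For each leaf $s$, the MDP $\mathcal M_s$ differs from $\mathcal M_0$ only in that $s'$ is absorbing and free. The family consists of the $2^n$ MDPs $\mathcal M_s$.

Choose unit vectors $\psi_x\in\mathbb R^{4nH^2}$ such that $|\psi_x^T\psi_y|\le1/H$ for distinct strings of equal length. A collection of $2^n$ normalized random sign vectors fails this condition with probability at most $4^ne^{-2n}<1$, by Hoeffding's inequality, so such vectors exist.

The features have one block for each length. A string $x$ has $(1,\psi_x)/\sqrt2$ in its block and zeros elsewhere. A copy has the features of its leaf.

*Part (a).* In $\mathcal M_s$, let $G_j$ be the optimal cost at the prefix $s_j$ of length $j$. Following $s$ costs $\log2$ per decision, so $0\le G_j\le n$. Also $G_n=J^*(s')=0$.

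Every other copy has value $F=n+2+\alpha G_0\le3n$. Every other string of length $j$ has value $F_j=\alpha^{n+1-j}F$.

Give block $j$ the weights $\sqrt2\,\big(F_j,(G_j-F_j)\psi_{s_j}\big)$. The error is zero on the prefixes of $s$ and at $s'$. It is at most $3n/H$ on other strings and at most $6n/H$ on other copies.

Proposition 1, with $\varepsilon_v=6n/H$, gives a subsolution within $12n$ of $J^*$. Each of its blocks has norm at most $18n$, so its norm is at most $18n\sqrt{n+1}\le B$. By (4), its greedy loss is at most $18n^2/H$.

*Part (b).* Let $R_0$ and $R_s$ be the feasible sets. Both contain zero. In $\mathcal M_s$, the constraint at $s'$ coincides with the constraint at $s$. Thus $R_s$ is obtained from $R_0$ by deleting one constraint, and different leaves delete different constraints.

We claim that a solve has different answers in $\mathcal M_s$ and $\mathcal M_0$ for at most $d+1$ leaves. Let $r_0$ be its answer in $\mathcal M_0$. Call a point *better* if it has a larger objective than $r_0$, or the same objective and a smaller norm. The better points form a convex set disjoint from $R_0$.

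Suppose that $d+2$ leaves gave different answers. Each of these answers is a better point. By Radon's theorem, they can be split into two groups whose convex hulls meet. Every constraint of $R_0$ holds throughout at least one of the two groups. The common point is therefore both better and in $R_0$, a contradiction.

Reading or visiting a state distinguishes at most one $\mathcal M_s$ from $\mathcal M_0$. Fix all randomness and run the planner for $H$ steps in $\mathcal M_0$. The run is identical in $\mathcal M_s$ for all but

$$H\big(Q(d+1)+1\big)\le2^{n-1}$$

leaves $s$.

In that run, the planner pays $n+2$ at least $\lfloor H/(n+2)\rfloor\ge H/(2(n+2))$ times. Each payment has discount factor at least $\alpha^H\ge1/4$, and all other costs are nonnegative. The total cost is therefore at least $H/8$.

Averaging over the randomness and a uniform leaf gives expected cost at least $H/16$. The optimal cost is at most $n\le H/32$, so some member has expected loss at least $H/32$. ■

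## VIII. Conclusions

At positive temperature, Bellman's inequality limits how much error a greedy policy can accumulate over its entire trajectory. Residual weights turn this fact into a performance bound with no horizon factor, for arbitrary features. When the error is below the temperature, signed weights give a policy as good, up to a constant, as if the best approximation were known.

Two questions remain open. Theorem 3 requires $\gamma\le\delta/25$, while Theorem 4 applies only when $\gamma/\delta$ is logarithmic in the problem parameters. We do not know whether near-optimality can be achieved efficiently between these ranges. Our analysis also uses every constraint of the approximate program, and it would be useful to identify conditions under which sampled constraints suffice.

## References

[1] A. S. Manne, *Linear Programming and Sequential Decisions*, Management Science, Vol. 6, 1960.

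[2] P. J. Schweitzer and A. Seidmann, *Generalized Polynomial Approximations in Markovian Decision Processes*, Journal of Mathematical Analysis and Applications, Vol. 110, 1985.

[3] D. P. de Farias and B. Van Roy, *The Linear Programming Approach to Approximate Dynamic Programming*, Operations Research, Vol. 51, 2003.

[4] D. P. de Farias and T. Weber, *Choosing the Cost Vector of the Linear Programming Approach to Approximate Dynamic Programming*, IEEE Conference on Decision and Control, 2008.

[5] B. Van Roy, *Performance Loss Bounds for Approximate Value Iteration with State Aggregation*, Mathematics of Operations Research, Vol. 31, 2006.

[6] V. V. Desai, V. F. Farias and C. C. Moallemi, *Approximate Dynamic Programming via a Smoothed Linear Program*, Operations Research, Vol. 60, 2012.

[7] P. Pakiman, S. Nadarajah, N. Soheili and Q. Lin, *Self-guided Approximate Linear Programs*, arXiv:2001.02798, 2020.

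[8] S. Li, A. A. Cire, A. Diamant and V. Sarhangian, *Dual-Based Weight Selection for Approximate Linear Programming*, arXiv:2608.24629, 2026.

[9] C. Lakshminarayanan, S. Bhatnagar and C. Szepesvári, *A Linearly Relaxed Approximate Linear Program for Markov Decision Processes*, IEEE Transactions on Automatic Control, Vol. 63, 2018.

[10] R. Shariff and C. Szepesvári, *Efficient Planning in Large MDPs with Weak Linear Function Approximation*, Advances in Neural Information Processing Systems, 2020.

[11] M. Petrik and S. Zilberstein, *Robust Approximate Bilinear Programming for Value Function Approximation*, Journal of Machine Learning Research, Vol. 12, 2011.

[12] J. Rust, *Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher*, Econometrica, Vol. 55, 1987.

[13] E. Todorov, *Efficient Computation of Optimal Actions*, Proceedings of the National Academy of Sciences, Vol. 106, 2009.

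[14] M. Geist, B. Scherrer and O. Pietquin, *A Theory of Regularized Markov Decision Processes*, International Conference on Machine Learning, 2019.

[15] A. Agarwal, S. M. Kakade, J. D. Lee and G. Mahajan, *On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift*, Journal of Machine Learning Research, Vol. 22, 2021.

[16] P. Dupuis and H. Wang, *Subsolutions of an Isaacs Equation and Efficient Schemes for Importance Sampling*, Mathematics of Operations Research, Vol. 32, 2007.

[17] M. Huber, *Exact Sampling from Perfect Matchings of Dense Regular Bipartite Graphs*, Algorithmica, Vol. 44, 2006.

[18] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Springer, 1994.

[19] S. Ross, G. J. Gordon and J. A. Bagnell, *A Reduction of Imitation Learning and Structured Prediction to No-Regret Online Learning*, International Conference on Artificial Intelligence and Statistics, 2011.

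[20] Y. Nesterov, *Primal-Dual Subgradient Methods for Convex Problems*, Mathematical Programming, Vol. 120, 2009.

[21] S. S. Du, S. M. Kakade, R. Wang and L. F. Yang, *Is a Good Representation Sufficient for Sample Efficient Reinforcement Learning?*, International Conference on Learning Representations, 2020.

[22] G. Calafiore and M. C. Campi, *Uncertain Convex Programs: Randomized Solutions and Confidence Levels*, Mathematical Programming, Vol. 102, 2005.
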